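# The Inverse {0,1}-Knapsack Problem: A Short Proof of co-NP-Completeness under $L_\infty$, and the Complexity under $L_1$

Claude

*Autonomous unpublished manuscript*

## Abstract

In the inverse {0,1}-knapsack problem, nonnegative integer profits are to be replaced by the nearest nonnegative integer profits for which a prescribed set of items is optimal. Roland, Figueira and De Smet proved that the decision problem is **co-NP**-complete under the Chebyshev norm, where it has a pseudo-polynomial time algorithm, and **co-NP**-hard under the Manhattan norm. We give a short proof of these statements. It uses a criterion in which the adjusted profits do not appear, and one parity reduction. An extension of this reduction shows that the Manhattan problem, with integer adjustments, is strongly **NP**-hard. Together with a theorem of Grüne and Wulf, it also shows that this problem is $\Sigma_2^p$-complete.

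## 1 Introduction

Inverse optimization starts from a feasible solution and asks how little the objective must change for that solution to be optimal (see Heuberger, 2004, for a survey). Roland, Figueira and De Smet (2011) studied this question for the {0,1}-knapsack problem with nonnegative integer profits. Their main theorem is that the decision problem under the $L_\infty$ norm is **co-NP**-complete. They complement it with a pseudo-polynomial time algorithm and with **co-NP**-hardness under the $L_1$ norm.

Their proof transforms an optimal profit vector in two stages (Theorems 3.1 and 3.3 of their report). It then establishes a monotonicity property (Theorem 3.5) and passes through an auxiliary decision problem (Theorem 3.6). The shortest alternative we know in the literature uses the *extreme-scenario principle*: if some vector in a box makes a solution optimal, then so does the corner most favorable to that solution. This principle appears in Yaman et al. (2001) for spanning trees and in work of Johannes and Orlin described by Grüne et al. (2026). Bérczi et al. (2023, Lemmas 6 and 7) prove it, together with monotonicity, for general $L_\infty$ inverse problems. They also give a min-max formula for real adjustments without bounds. Bulut and Ralphs (2021) prove **co-NP**-completeness for inverse mixed integer programming, but their objective is not required to be integral and their hardness result is for general programs.

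The idea used here is easy to state for project selection. Suppose that each profit may be revised by at most $k$. The current portfolio can be made optimal exactly when no rival portfolio beats it by more than $k$ for each project on which the two differ. Necessity is the triangle inequality, and sufficiency follows from one explicit vector. The **co-NP** certificate, the monotonicity in $k$, the search range and the optimal value can all be read from this condition. No exchange argument, monotonicity lemma or auxiliary problem is needed, and one reduction serves both norms.

The explicit vector is that of Roland et al., as are the ideas of adding one item in the reduction and of using binary search. Our criterion is a form of the extreme-scenario principle adapted to the knapsack problem. Thus the proof is much shorter than the original, while its advantage over a proof assembled from the later literature is modest. That advantage is one of economy, and we claim no new principle.

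The same tools determine the complexity under $L_1$. Roland et al. suspected that this problem is not **co-NP**-complete and has no pseudo-polynomial time algorithm. We prove the first statement assuming $\mathbf{NP}\neq\textbf{co-NP}$, and the second assuming $\mathbf{P}\neq\mathbf{NP}$. To our knowledge, these two results are new.

Section 2 fixes the notation. Section 3 contains the complete proof for $L_\infty$. Section 4 treats $L_1$, and Section 5 concludes.

## 2 Concepts, Definitions and Notation

Let $\mathbb N_0=\{0,1,2,\dots\}$ and $J=\{1,\dots,n\}$. For a vector $v$ and a set $S$ of indices, write $v(S)=\sum_{j\in S}v_j$. The symmetric difference of sets is denoted by $\triangle$. Numbers are encoded in binary.

**Definition 2.1** (Knapsack instance). *An instance consists of weights $w\in\mathbb N_0^n$, profits $c\in\mathbb N_0^n$ and a capacity $W\in\mathbb N_0$. A set $S\subseteq J$ is feasible if $w(S)\leqslant W$. A feasible set $S^0$ is optimal for a vector $d$ if $d(S)\leqslant d(S^0)$ for every feasible $S$.*

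As in Roland et al., we assume $w_j\leqslant W$ for all $j$ and $w(J)>W$. All instances constructed below meet these conditions.

**Definition 2.2** (Inverse problem). *Given an instance, a feasible set $S^0$ and $q\in\{1,\infty\}$, the problem IKP-$q$ asks for a vector $d\in\mathbb N_0^n$ that minimizes $\|d-c\|_q$ among those for which $S^0$ is optimal.*

Section 3 relies on two textbook facts only.

- The optimal value of a knapsack instance can be computed with $O(nW)$ arithmetic operations (Kellerer et al., 2004).
- Subset Sum is **NP**-complete (Garey and Johnson, 1979). This problem asks, for positive integers $a_1,\dots,a_m$ and $t$, whether $a(A)=t$ for some $A\subseteq\{1,\dots,m\}$. One may assume $m\geqslant1$ and $a_i\leqslant t$ for all $i$.

## 3 The Inverse {0,1}-Knapsack Problem under $L_\infty$

This section proves the criterion and derives from it the main theorem and the algorithm.

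### 3.1 Problem Definition

**The decision problem IKDP-$\infty$**
INSTANCE: A knapsack instance, a feasible set $S^0$ and $k\in\mathbb N_0$.
QUESTION: Is $S^0$ optimal for some $d\in\mathbb N_0^n$ with $\|d-c\|_\infty\leqslant k$?

### 3.2 Theoretical Results

We allow a separate tolerance $p_j$ for each item, since this costs nothing and is useful in Section 4.

**Lemma 3.1.** *Let $p\in\mathbb N_0^n$. Put $g_j=c_j+p_j$ for $j\in S^0$ and $g_j=c_j-p_j$ for $j\notin S^0$, and let $d^p_j=\max\{0,g_j\}$. The following are equivalent.*

*(a) $S^0$ is optimal for some $d\in\mathbb N_0^n$ with $|d_j-c_j|\leqslant p_j$ for all $j$.*

*(b) Every feasible set $S$ satisfies*
$$c(S)-c(S^0)\leqslant p(S\triangle S^0).\tag{1}$$

*(c) $S^0$ is optimal for $d^p$.*

*Proof.* (a)⇒(b). Items common to $S$ and $S^0$ cancel, so
$$c(S)-c(S^0)\leqslant d(S)-d(S^0)+p(S\triangle S^0)\leqslant p(S\triangle S^0).$$

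(b)⇒(c). Inequality (1) is a rearrangement of $g(S)\leqslant g(S^0)$. If $S$ is feasible, then so is its subset $S'=\{j\in S:g_j\geqslant0\}$. Hence $d^p(S)=g(S')\leqslant g(S^0)=d^p(S^0)$.

(c)⇒(a). Take $d=d^p$. □

**Theorem 3.2** (Roland et al., 2011). *IKDP-$\infty$ is **co-NP**-complete. It is **co-NP**-hard already for $k=0$.*

*Proof.* By Lemma 3.1 with $p=(k,\dots,k)$, the answer is "No" exactly when some feasible $S$ satisfies
$$c(S)-c(S^0)>k\,|S\triangle S^0|.\tag{2}$$
Such a set can be checked in polynomial time, so the problem is in **co-NP**.

Given an instance of Subset Sum, take
$$c=w=(2a_1,\dots,2a_m,\,2t-1),\qquad W=2t,\qquad S^0=\{m+1\},\qquad k=0.$$
A feasible set beats $S^0$ exactly when its weight is $2t$. By parity, such a set omits the last item. So the answer is "No" exactly when $a(A)=t$ for some $A$. □

This completes the proof of the main theorem.

### 3.3 A Pseudo-polynomial Time Algorithm

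Let $C=\max_{j\notin S^0}c_j$, and write $d^k$ for $d^p$ with $p=(k,\dots,k)$.

**Theorem 3.3.** *The optimal value of IKP-$\infty$ is*
$$D=\max\left\{0,\ \max_{S\neq S^0\text{ feasible}}\left\lceil\frac{c(S)-c(S^0)}{|S\triangle S^0|}\right\rceil\right\}.$$
*The vector $d^D$ is an optimal solution, and it can be computed with $O(nW\log(C+2))$ arithmetic operations.*

*Proof.* For $k\in\mathbb N_0$, no feasible set satisfies (2) exactly when $k\geqslant D$. By Lemma 3.1, $D$ is therefore the optimal value, and $S^0$ is optimal for $d^k$ exactly when $k\geqslant D$. In particular, $d^D$ is an optimal solution, and one knapsack computation decides whether $k\geqslant D$. Since $c(S)-c(S^0)\leqslant C\,|S\setminus S^0|$, we have $D\leqslant C$. Binary search on $\{0,\dots,C\}$ finds $D$ with at most $\lceil\log_2(C+1)\rceil$ knapsack computations. □

## 4 The Inverse {0,1}-Knapsack Problem under $L_1$

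This section first recovers the hardness theorem of Roland et al. and then strengthens it.

### 4.1 Problem Definition

**The decision problem IKDP-1**
INSTANCE: A knapsack instance, a feasible set $S^0$ and $k\in\mathbb N_0$.
QUESTION: Is $S^0$ optimal for some $d\in\mathbb N_0^n$ with $\|d-c\|_1\leqslant k$?

### 4.2 Theoretical Results

**Theorem 4.1** (Roland et al., 2011). *IKDP-1 is **co-NP**-hard.*

*Proof.* For $k=0$ the norm is irrelevant, so Theorem 3.2 applies. □

All the statements of Roland et al. quoted in the abstract are now proved. To go further, we allow several targets and a positive budget in the parity reduction.

**Subset Sum Blocking (SSB)**
INSTANCE: Positive integers $a_1,\dots,a_m$ and $t_1,\dots,t_r$, with $m,r\geqslant1$ and $\max_i a_i\leqslant\max_\ell t_\ell$, and an integer $k\in\{0,\dots,m\}$.
QUESTION: Is there a set $B\subseteq\{1,\dots,m\}$ with $|B|\leqslant k$ that meets every set $A$ with $a(A)\in\{t_1,\dots,t_r\}$?

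The next proof protects an item by making $k+1$ copies of it. This is a standard device for interdiction problems (see Grüne and Wulf, 2025).

**Lemma 4.2.** *SSB reduces to IKDP-1 in polynomial time. The numbers produced are bounded by a polynomial in $m$, $r$ and $\max_\ell t_\ell$.*

*Proof.* Let $M=r(k+1)+1$. For each $i$, create an *ordinary item* of weight $Ma_i$. For each $\ell$, create $k+1$ *target items* of weight $Mt_\ell-1$. Let $S^0$ consist of all $M-1$ target items. Set $c=w$ and $W=w(S^0)+1$, and keep $k$. The bounds on time and size are clear.

By Lemma 3.1, the answer to IKDP-1 is "Yes" exactly when some $p\in\mathbb N_0^n$ with $p(J)\leqslant k$ satisfies (1) for all feasible $S$. The left side of (1) equals $1$ if $w(S)=W$, and it is at most $0$ for every other feasible $S$. Since $p$ is integral, the answer is "Yes" exactly when some set $B$ of at most $k$ items meets $S\triangle S^0$ for every $S$ of weight $W$.

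Suppose that $S$ omits $h$ target items, so that $0\leqslant h<M$. Then $w(S)-w(S^0)\equiv h\pmod M$, and $w(S)=W$ forces $h=1$. Hence the sets $S\triangle S^0$ to be met are precisely the sets $A\cup\{e\}$, where $e$ is a target item for some $t_\ell$ and $A$ is a set of ordinary items with $a(A)=t_\ell$.

For each $\ell$, a set $B$ of at most $k$ items misses one of the $k+1$ target items for $t_\ell$. So $B$ meets all the sets $A\cup\{e\}$ exactly when its ordinary items meet all the sets $A$. This is the question asked in SSB. □

For $r=1$ and $k=0$, this is the construction in Theorem 3.2. We now apply it to two hard cases of SSB. The first encodes edges by distinct pairwise sums (a Sidon sequence), an idea used by Caprara et al. (2014) for bilevel knapsack problems.

**Theorem 4.3.** *IKDP-1 is strongly **NP**-hard. Consequently, it is not in **co-NP** unless $\mathbf{NP}=\textbf{co-NP}$, and IKP-1 has no pseudo-polynomial time algorithm unless $\mathbf P=\mathbf{NP}$.*

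*Proof.* We reduce from Vertex Cover, which is **NP**-complete (Garey and Johnson, 1979). Take a graph on $\{1,\dots,m\}$ with at least one edge, and a bound $k\leqslant m$. Put
$$a_v=6m^3+2mv^2+v,$$
and use the target $a_u+a_v$ for each edge $uv$.

Since $6m^3<a_v\leqslant9m^3$, a set whose sum is a target has exactly two elements. For $u\neq v$ we have $u+v<2m$, so division of $a_u+a_v$ by $2m$ with remainder determines $u+v$ and $u^2+v^2$. These two numbers determine $\{u,v\}$.

The sets to be met in SSB are therefore exactly the edges, and $B$ meets them all exactly when it is a vertex cover. By Lemma 4.2, this gives an equivalent instance of IKDP-1 whose numbers are polynomial in $m$. □

The second case is a theorem of Grüne and Wulf (2025): *it is $\Sigma_2^p$-complete to decide, given a Subset Sum instance and an integer $k$, whether some set of at most $k$ of the numbers meets every solution.* After discarding useless numbers and trivial instances, this is SSB with $r=1$. Only the following result depends on their theorem.

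**Theorem 4.4.** *IKDP-1 is $\Sigma_2^p$-complete.*

*Proof.* Hardness follows from the theorem just quoted and Lemma 4.2. For membership, the question has the form "there is a $d$ such that, for all $S$, a polynomial time test holds", and $d$ has polynomial size because $0\leqslant d_j\leqslant c_j+k$. □

**Remark 4.5.** The proofs of Theorems 4.3 and 4.4 need $d$ to be integral. For real $d$, Roland et al. give a linear program of pseudo-polynomial size. Ley and Merkert (2026) study the integrality requirement in general and observe that it can change the optimal value of the inverse knapsack problem. Ari and Hildebrand (2026) quote, apparently from that preprint, a **co-NP** membership result for integral inverse optimization under $L_1$ and $L_\infty$. We have not examined its hypotheses. By Theorem 4.3, it cannot cover IKDP-1 unless $\mathbf{NP}=\textbf{co-NP}$.

## 5 Conclusion

Inequality (1) turns the inverse knapsack problem into a covering problem for the tolerances $p_j$, and this explains the difference between the two norms. Under $L_\infty$, all tolerances can equal $k$ at once, so a single rival set certifies a negative answer. Under $L_1$, the integer budget must be divided among the items, and choosing the division is an interdiction problem.

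The proof of Lemma 3.1 uses only the fact that subsets of feasible sets are feasible. The formula of Theorem 3.3 therefore also holds for other problems with this property, such as the multi-constraint {0,1}-knapsack problem with nonnegative weights.
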